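# LOCAL MINIMA OF THE PROJECTED GRADIENT METHOD FOR SYMMETRIC MATRICES WITH PRESCRIBED EIGENVALUES AND ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected gradient flow of Chu and Driessel can be used to seek a real symmetric matrix with prescribed eigenvalues and prescribed off-diagonal zeros. A solution always exists, and this paper asks whether the flow finds one. If the positions of the zeros form a bipartite graph, it does so for every spectrum and almost every initial value. Among conditions that only confine the zeros to specified off-diagonal blocks, bipartiteness is also necessary for this guarantee. For almost every set of zeros in a matrix of large order $n$, one explicit spectrum yields at least $n^{(1/2-o(1))\log_2 n}$ strict local minimizers that are not global. For suitable zeros and spectra, a local minimum is arbitrarily close in ratio to the global maximum. It is also shown that the flow for the inverse Toeplitz problem almost always has a persymmetric limit, which explains a numerical observation of Chu and Driessel.

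**Key words.** projected gradient, isospectral flow, zero pattern, local minimizer, random graph, Toeplitz matrix

**AMS subject classifications.** 65F18, 15A29, 90C26, 05C50

## 1. Introduction.

Write $S(n)$ for the real symmetric $n\times n$ matrices, with the Frobenius inner product, and $O(n)$ for the orthogonal group. Fix $\Lambda\in S(n)$ and a subspace $\Phi\subset S(n)$ with orthogonal projection $P$. Chu and Driessel [5] minimize $F(X):=\frac12\|X-P(X)\|^2$ on the isospectral surface $M(\Lambda):=\{Q^T\Lambda Q\mid Q\in O(n)\}$ by following the flow

$$dX/dt=[[P(X),X],X]. \tag{1}$$

When $\Phi$ consists of the diagonal matrices, every local minimizer is global [5, Thm. 4.2]. They also propose prescribed zero patterns as an application, but do not examine the stationary points in that case.

Let $\Gamma$ be a simple graph on $\{1,\dots,n\}$ whose edges are the positions **required to be zero**, and let $B$ be its adjacency matrix. All other entries are free. With $\circ$ denoting the entrywise product, the problem becomes the following.

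PROBLEM 1. Minimize $F(X)=\frac12\|B\circ X\|^2$ over $X\in M(\Lambda)$.

The minimum is zero, because $M(\Lambda)$ contains a diagonal matrix. Any failure to reach zero is therefore a failure of the method. A stationary point is a *strict saddle* if the Hessian of $F$ on $M(\Lambda)$ has a negative direction there. We call it a *trap* if the Hessian is positive definite and $F>0$. We call $\Gamma$ *benign* if, for every $\Lambda$, all stationary points with $F>0$ are strict saddles. We consider three questions.

PROBLEM A. Let $T$ be a simple graph. Say that $\Gamma$ has *block type* $T$ if the indices can be divided into classes, possibly empty and labelled by the vertices of $T$, so that each edge of $\Gamma$ joins two classes adjacent in $T$. For which $T$ is every graph of block type $T$ benign?

PROBLEM B. Is a typical graph benign?

PROBLEM C. Must a local minimizer at least be a good approximation?

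The answer to Problem A is that $T$ must be bipartite, and that this suffices (Theorem 4.2). The other two answers are negative (Theorems 4.3 and 4.4). Our smallest example is easy to write down. If $A$ is the adjacency matrix of the Petersen graph, $\Gamma$ is the complementary graph, and $J$ is the matrix of ones, then

$$X=I+A+\tfrac1{10}J \tag{2}$$

is a trap with eigenvalues $5,2,2,2,2,2,-1,-1,-1,-1$. All our traps have multiple eigenvalues, but the failure persists for nearby spectra, including simple ones. We do not estimate the sizes of the basins, nor do we classify individual benign graphs.

Optimization methods for constructing matrices with given eigenvalues and pattern continue to be studied numerically; see [4]. Driessel and Gerisch [7] construct isospectral flows that preserve zeros already present. Ayzenberg and Sorokin [1] show that diagonalizing flows of Morse–Smale type within a pattern exist only for staircase patterns, up to relabelling. The flows in [1] and [7] stay in $M(\Lambda)\cap\Phi$, where $F$ vanishes, whereas our concern is whether that set is reached. To our knowledge, Problems A–C have not been treated.

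Section 2 relates the Hessian to the behavior of the flow. In § 3 we derive a criterion for a regular graph to produce a trap. Problems A, B, and C are solved in § 4. Band and Toeplitz matrices are the subject of § 5.

## 2. Preliminaries.

In this section $\Phi$ is any subspace. For $X\in M(\Lambda)$, put $Y:=P(X)$ and $N:=X-Y$. The tangent vectors at $X$ are the commutators $[X,K]$ with $K$ skew-symmetric. Differentiating $F(e^{-tK}Xe^{tK})$ shows that $X$ is stationary exactly when $[Y,N]=0$, and that the second derivative at $t=0$ is

$$H(K):=\|[X,K]-P([X,K])\|^2-\langle[N,K],[X,K]\rangle. \tag{3}$$

These facts restate Lemma 3.1 and formula (29) of [5]. At a stationary point, $H(K)$ is the Hessian evaluated on $[X,K]$. For Problem 1, the equations $[Y,N]=0$ and $N\perp\Phi$ are of the kind used to define the strong spectral property [2].

LEMMA 2.1. *Every trajectory of* (1) *converges to a stationary point. For almost every $Q\in O(n)$, the limit of the trajectory starting at $Q^T\Lambda Q$ is not a strict saddle.*

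*Proof.* By [5, § 3], (1) is the image of the negative gradient flow of the analytic function $Q\mapsto F(Q^T\Lambda Q)$ on $O(n)$. Gradient trajectories of an analytic function on a compact analytic Riemannian manifold converge [11]. For a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point with a multiplier of modulus greater than one form a null set [10]. Apply this to the time-one map. $\square$

For a benign graph, then, the flow solves Problem 1 from almost every initial value. A trap rules this out on an open set of spectra.

LEMMA 2.2. *Suppose $M(\Lambda)$ contains a trap $X$. For every $\Lambda'$ sufficiently near $\Lambda$, the function $F$ has a local minimizer with positive value on $M(\Lambda')$. Moreover, $F$ stays bounded away from zero along the trajectories starting in some nonempty open subset of $M(\Lambda')$.*

*Proof.* Put $\mathcal U:=\{Q\in O(n)\mid\|Q^T\Lambda Q-X\|\le r\}$. For small $r$ there is $\delta\in(0,F(X))$ such that $F(Q^T\Lambda Q)$ is at least $F(X)$ on $\mathcal U$ and at least $F(X)+3\delta$ on its boundary. Let $\Lambda'$ be so close to $\Lambda$ that $f(Q):=F(Q^T\Lambda'Q)$ differs from $F(Q^T\Lambda Q)$ by less than $\delta$ everywhere.

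The set $\{Q\in\mathcal U\mid f(Q)<F(X)+\delta\}$ is nonempty and open in $O(n)$. It contains a minimizer of $f$ over $\mathcal U$, no descent trajectory leaves it, and $f>F(X)-\delta$ on it. Both assertions follow because $Q\mapsto Q^T\Lambda'Q$ is an open map onto $M(\Lambda')$. $\square$

## 3. Central framework.

We return to Problem 1. For $X=xx^T$ we have $F=\frac12y^TBy$ with $y_i=x_i^2$, a quadratic form on a simplex as in Motzkin and Straus [13]. No trap occurs in rank one, since this form is strictly concave along $e_i-e_j$ for each edge $ij$. Our plan is to stabilize the stationary point $J$ of a regular graph by adding a matrix that commutes with it.

Let $\Gamma$ be regular of degree $d\ge1$, let $0<\theta<1$, and put

$$X:=J-\theta B. \tag{4}$$

Then $N=(1-\theta)B$ commutes with $X$, so $X$ is stationary and $F(X)>0$.

For $z\in\mathbb R^n$, write $D_z:=\operatorname{diag}(z)$ and $R_z:=D_zB+BD_z$. The entries of $R_z$ are $B_{ij}(z_i+z_j)$, so

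$$\langle R_y,R_z\rangle=2y^T(dI+B)z. \tag{5}$$

Given a skew-symmetric $K$, set $z:=-K\mathbf 1$ and $V:=[B,K]$, where $\mathbf 1$ is the vector of ones. Then $[J,K]=\mathbf 1z^T+z\mathbf 1^T$ and $V\mathbf 1=(dI-B)z$. Consequently,

$$B\circ[J,K]=R_z,\qquad \langle V,[J,K]\rangle=\|R_z\|^2-4z^TBz.$$

Substitute these into (3) and put $\Delta:=R_z-V$. We obtain

$$\begin{aligned}H(K)&=\|R_z-\theta B\circ V\|^2+\theta(1-\theta)\|V\|^2-(1-\theta)(\|R_z\|^2-4z^TBz)\\&=\theta\|B\circ\Delta\|^2+\theta(1-\theta)\|P(\Delta)\|^2+4(1-\theta)z^TBz.\end{aligned} \tag{6}$$

Only the last term can be negative. To bound the others, let $C\in S(n)$ commute with $B$. Then $\langle V,C\rangle=0$, and so $\langle\Delta,C\rangle=\langle R_z,C\rangle$. Completing squares gives

$$\begin{aligned}(1-\theta)^{-1}\|B\circ\Delta\|^2&\ge2\langle B\circ\Delta,B\circ C\rangle-(1-\theta)\|B\circ C\|^2,\\ \|P(\Delta)\|^2&\ge2\langle P(\Delta),P(C)\rangle-\|P(C)\|^2.\end{aligned}$$

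Adding these inequalities, we conclude that

$$H(K)\ge(1-\theta)\bigl(\theta g(z)+4z^TBz\bigr), \tag{7}$$

where

$$g(z):=\max_{C\in S(n),\ [B,C]=0}\bigl\{2\langle R_z,C\rangle-\|C\|^2+\theta\|B\circ C\|^2\bigr\}. \tag{8}$$

We call the regular graph $\Gamma$ *$\theta$-stable* if $\theta g(z)+4z^TBz>0$ for all nonzero $z\in\mathbb R^n$. Block diagonal choices of $C$ show that a disjoint union of copies of a $\theta$-stable graph is $\theta$-stable.

For a $\theta$-stable graph, (7) gives $H(K)>0$ when $z\ne0$. When $z=0$, we have $[X,K]=-\theta V$, and (6) gives $H(K)\ge\theta(1-\theta)\|V\|^2$. This establishes our criterion.

LEMMA 3.1. *If $\Gamma$ is $\theta$-stable, then $J-\theta B$ is a trap.*

The criterion can be transferred to graphs that are not regular.

LEMMA 3.2. *Suppose a vertex set $\mathcal I$ induces in $\Gamma$ a $\theta$-stable graph of degree $d$, with adjacency matrix $B_{\mathcal I}$. Suppose each vertex outside $\mathcal I$ has more than $d$ neighbors in $\mathcal I$. Then $X:=(J-\theta B_{\mathcal I})\oplus0$ is a trap for $\Gamma$.*

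*Proof.* Put $X_0:=J-\theta B_{\mathcal I}$. The residual $N=(1-\theta)B_{\mathcal I}\oplus0$ is nonzero and commutes with $X$. In block form,

$$K=\begin{pmatrix}K_0&L\\-L^T&K_1\end{pmatrix},\qquad [X,K]=\begin{pmatrix}[X_0,K_0]&X_0L\\L^TX_0&0\end{pmatrix}.$$

Thus (3) is the Hessian at $X_0$, evaluated on $[X_0,K_0]$, plus one term for each column $l$ of $L$. Let $\mathcal N\subset\mathcal I$ be the neighbors of the vertex belonging to that column. Put $s:=\mathbf 1^Tl$ and $c:=B_{\mathcal I}l$. Then $X_0l=s\mathbf 1-\theta c$ and $\mathbf 1^Tc=ds$, so the term is twice

$$\begin{aligned}&\sum_{i\in\mathcal N}(s-\theta c_i)^2-(1-\theta)(ds^2-\theta\|c\|^2)\\&\quad=\theta\sum_{i\in\mathcal N}(s-c_i)^2+\theta(1-\theta)\sum_{i\in\mathcal I\setminus\mathcal N}c_i^2+(1-\theta)(|\mathcal N|-d)s^2.\end{aligned}$$

This is positive unless $s=0$ and $c=0$, in which case both it and $X_0l$ vanish. Lemma 3.1 completes the proof. $\square$

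We shall verify stability with two lower bounds for $g$. First, optimizing the scale of $C$ in (8) gives

$$g(z)\ge\frac{\langle R_z,C\rangle^2}{\|C\|^2-\theta\|B\circ C\|^2} \tag{9}$$

for every nonzero $C\in S(n)$ commuting with $B$.

Second, let $E_1,\dots,E_r$ be orthogonal projections with mutually orthogonal ranges, such that $BE_a=\beta_aE_a$. Define

$$G:=\sum_a\beta_a^2\,E_a\circ E_a,\qquad C_y:=2\sum_a\beta_aE_aD_yE_a.$$

The matrix $G$ is a weighted version of Godsil's average mixing matrix [8]. Each $C_y$ commutes with $B$. Since $\operatorname{trace}(D_zE_aD_yE_a)=z^T(E_a\circ E_a)y$, we have

$$\langle R_z,C_y\rangle=\langle C_z,C_y\rangle=4z^TGy. \tag{10}$$

Hence $G$ is positive semidefinite, and the choice $C=C_z$ in (8) gives

$$g(z)\ge4z^TGz. \tag{11}$$

## 4. Applications.

We now take up the three questions in order.

**PROBLEM A.** We begin with sufficiency, which holds for more general subspaces. Suppose $\Phi$ contains all symmetric matrices commuting with $\Sigma:=I_k\oplus(-I_{n-k})$, and let $X$ be stationary. Since $N\perp\Phi$, the matrix $N$ anticommutes with $\Sigma$.

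Put $\Omega:=\operatorname{sign}(N)$, where $\operatorname{sign}(0)=0$. This is an odd polynomial in $N$. It therefore commutes with $X$ and anticommutes with $\Sigma$. Thus $K:=\Sigma\Omega$ is skew-symmetric, and

$$[X,K]=[X,\Sigma]\Omega,\qquad[N,K]=-2\Sigma N\Omega.$$

Both $[X,\Sigma]$ and $\Omega$ anticommute with $\Sigma$. Their product commutes with $\Sigma$, so $[X,K]\in\Phi$ and the first term of (3) vanishes. Using $N\Omega^2=N$, we find

$$H(K)=2\langle\Sigma N,X\Sigma-\Sigma X\rangle=-4\langle N,X\rangle=-8F(X). \tag{12}$$

We have obtained the following result.

THEOREM 4.1. *If $\Phi\supset S(k)\oplus S(n-k)$ for some $k$, then for every $\Lambda$ each stationary point with $F>0$ is a strict saddle. In particular, every bipartite graph is benign.*

For necessity, we construct a stable graph whose block type is a given odd cycle. Fix an odd $\ell\ge3$ and a prime $q\ge5\ell^2$, and put $m:=q^6$ and $\theta:=1-1/q$. The vertices form $\ell$ classes indexed modulo $\ell$, each a copy of $\mathbb F_q\times\mathbb F_q\times\mathbb F_q^4$. Join $(u,v,x)$ in class $i$ to $(u',v',x')$ in class $i+1$ when

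$$v+u'+x\cdot x'=0.$$

This graph is regular of degree $d=2m/q$.

Write the $(i,i+1)$ block of $B$ as $J/q+W$. On $\mathbb R^q$, let $\Pi_0$ be the orthogonal projection onto the constants, and let $\Pi_1:=I-\Pi_0$. Then

$$\begin{gathered}WJ=JW=W^2=0,\\ WW^T=m\,\Pi_0\otimes\Pi_1\otimes I,\qquad W^TW=m\,\Pi_1\otimes\Pi_0\otimes I.\end{gathered} \tag{13}$$

Indeed, the entries of $W$ do not depend on $u$ or $v'$, and they sum to zero over $v$ and over $u'$. This gives the first line. The entry of $WW^T$ indexed by $(u,v,x)$ and $(\bar u,\bar v,\bar x)$ is

$$q\sum_{x'}\bigl(\delta_{v+x\cdot x',\ \bar v+\bar x\cdot x'}-1/q\bigr)=q^5\delta_{x,\bar x}(\delta_{v,\bar v}-1/q),$$

and $W^TW$ is computed in the same way.

Let $W_i$ have $W$ in block $(i,i+1)$, $W^T$ in block $(i+1,i)$, and zeros elsewhere. Put $B_1:=\sum_iW_i$ and $B_0:=B-B_1$. By (13), $W_iB_0=0$ and $W_iW_j=0$ for $i\ne j$. Hence every $W_i$ commutes with $B$. Also $B_1^2=m\Pi$, where $\Pi$ is the orthogonal projection

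$$\Pi:=I_\ell\otimes(\Pi_0\otimes\Pi_1+\Pi_1\otimes\Pi_0)\otimes I.$$

Decompose $z=y+w$, where $y$ has a constant value $y_i$ on class $i$ and $w$ sums to zero on each class. Since $B_1y=0$ and $B_0w=0$,

$$z^TBz\ge-(2m/q)\|y\|^2-q^3\|w\|^2. \tag{14}$$

We first bound $g(z)$ in terms of $y$. Because $\ell$ is odd,

$$\sigma:=\sum_i(y_i+y_{i+1})^2\ge4\sin^2\!\Bigl(\frac{\pi}{2\ell}\Bigr)\sum_iy_i^2\ge\frac{4}{m\ell^2}\|y\|^2.$$

For $y\neq0$, take $C:=\sum_i(y_i+y_{i+1})W_i$. Then $B\circ C=\theta R_y$, and $\langle R_w,R_y\rangle=0$ by (5). Since $\|W\|^2=\theta m^2/q$ and $\|R_y\|^2=2\sigma m^2/q$, we get

$$\langle R_z,C\rangle=\|C\|^2=2\theta\sigma m^2/q,\qquad\|B\circ C\|^2=\theta\|C\|^2.$$

As $1-\theta^2\le2/q$, inequality (9) yields

$$g(z)\ge\theta\sigma m^2\ge\frac{4\theta m}{\ell^2}\|y\|^2. \tag{15}$$

This also holds for $y=0$, because $g\ge0$.

To bound $g(z)$ in terms of $w$, use the projections $E_\pm:=\frac12(\Pi\pm B_1/\sqrt m)$, for which $\beta_\pm=\pm\sqrt m$. They give

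$$2G=m\,\Pi\circ\Pi+B_1\circ B_1=m\,\Pi\circ\Pi+(1-2/q)B_1+(1-1/q)B_0.$$

We have $\Pi_0\circ\Pi_j=\Pi_j/q$ for $j=0,1$, and

$$\Pi_1\circ\Pi_1=\bigl((q-1)\Pi_0+(q-2)\Pi_1\bigr)/q\succeq I/q.$$

Therefore

$$\Pi\circ\Pi\succeq q^{-2}I_\ell\otimes(\Pi_0\otimes I+I\otimes\Pi_0+2\Pi_1\otimes\Pi_1)\otimes I\succeq q^{-2}I.$$

Every block of $G$ has constant row sums, so $w^TGy=0$. It follows from (11) that

$$g(z)\ge4w^TGw\ge2(q^4-q^3)\|w\|^2. \tag{16}$$

Averaging (15) and (16) and using (14), we arrive at

$$\theta g(z)+4z^TBz\ge m\Bigl(\frac{2\theta^2}{\ell^2}-\frac8q\Bigr)\|y\|^2+q^3\bigl(\theta(q-1)-4\bigr)\|w\|^2.$$

Both coefficients are positive, since $q\ge5\ell^2\ge45$. The graph is thus $\theta$-stable, and Lemma 3.1 provides a trap.

A nonbipartite $T$ contains an odd cycle, and the graph built on that cycle has block type $T$. If $T$ is bipartite, so is every graph of block type $T$. Together with Theorem 4.1, this settles Problem A.

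THEOREM 4.2. *For a simple graph $T$, the following are equivalent.*

(1) *$T$ is bipartite.*

(2) *Every graph of block type $T$ is benign.*

(3) *No graph of block type $T$ has a trap for any spectrum.*

*Remark.* The graph just constructed has no odd cycle shorter than $\ell$, and it becomes bipartite when a fraction $1/\ell$ of its edges is deleted. Neither of these approximate forms of bipartiteness is therefore sufficient in Theorem 4.1.

**PROBLEM B.** We first verify example (2). Let $A$ be the adjacency matrix of the Petersen graph and let $B=J-I-A$, so that $d=6$. Besides $E_0=J/10$, the spectral projections are

$$E_1=\tfrac12I+\tfrac16A-\tfrac16B,\qquad E_2=\tfrac25I-\tfrac4{15}A+\tfrac1{15}B.$$

They have ranks five and four. On their ranges $(A,B)$ acts as $(1,-2)$ and $(-2,1)$, respectively.

On the range of $E_1$, the matrix $E_0\circ E_0$ vanishes, while $E_1\circ E_1$ and $E_2\circ E_2$ act as

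$$\frac{9+1-2}{36}=\frac29\qquad\text{and}\qquad\frac{36+16-2}{225}=\frac29.$$

So $G$ acts there as $4\cdot\frac29+\frac29=\frac{10}9$. Given $z$, put $y:=E_1z$. Equations (10) and (5) give

$$\langle R_z,C_y\rangle=\langle R_y,C_y\rangle=\|C_y\|^2=\tfrac{40}9\|y\|^2,\qquad\|R_y\|^2=8\|y\|^2.$$

Since $\langle R_y,C_y\rangle=\langle R_y,B\circ C_y\rangle$, the Cauchy–Schwarz inequality gives $\|B\circ C_y\|^2\ge\frac59\|C_y\|^2$. By (9),

$$\theta g(z)+4z^TBz\ge\Bigl(\frac{40\theta}{9-5\theta}-8\Bigr)\|y\|^2+4\|z-y\|^2.$$

The complement of the Petersen graph is therefore $\theta$-stable for $9/10<\theta<1$. Nonzero multiples of traps are traps, and for $\theta=10/11$ the matrix $\theta^{-1}(J-\theta B)$ is (2).

Lemma 3.2 now lets us locate traps in a random graph.

THEOREM 4.3. *Let each pair be an edge of $\Gamma$ independently with probability $p=p(n)$, where $n^{-1/20}\le p\le1-n^{-1/20}$. Put $b:=1/(1-p)$, and let $h=10t$ be the least multiple of ten with $b^{h-6}\ge n\log^7n$. Let $\Lambda$ have eigenvalues*

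$$11t-6,\quad2,\quad0,\quad-1,\quad-6$$

*with multiplicities $1,\ 5t,\ n-10t,\ 4t,\ t-1$, respectively. With probability tending to one as $n\to\infty$, the surface $M(\Lambda)$ contains at least*

$$\bigl(p^4(1-p)^8n^{1/2-o(1)}\bigr)^{\log_bn}$$

*traps, no two of which have the same set of nonzero rows. For fixed $p$ this bound is $n^{(1/2-o(1))\log_bn}$.*

*Proof.* We use the second moment method, as is done for cliques in [3]. The choice of $h$ gives

$$b^h\le b^{16}n\log^7n,\qquad hp\le h\log b=O(\log n). \tag{17}$$

Let $\Gamma_0$ consist of $t$ disjoint copies of the complement of the Petersen graph. It is $10/11$-stable, has degree six, and has $h$ vertices and $3h$ edges.

A given injection of its vertices into $\{1,\dots,n\}$ is an induced embedding in $\Gamma$ with a probability $\alpha\ge p^{3h}b^{-h^2/2}$. Let $Z$ count these embeddings, so that $\mathbb EZ=h!\binom nh\alpha$.

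Fix one injection. The proportion of injections whose images meet its image in exactly $k$ points is at most $\binom hk(h/n)^k\le(h^2/n)^k$. Any $k$ vertices of $\Gamma_0$ span at most $3k$ edges. Hence, given that the fixed injection is an induced embedding, such a second injection is one with probability at most $\alpha p^{-3k}b^{k^2/2}$. Consequently,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{k=0}^h\eta^k,\qquad\eta:=\frac{h^2b^{h/2}}{p^3n}\le p^{-5}b^8n^{-1/2+o(1)}\le n^{-1/10+o(1)}.$$

The last step uses that one of $1/p$ and $b$ is at most $2$, while both are at most $n^{1/20}$. By Chebyshev's inequality, $Z\ge\frac34\mathbb EZ$ with probability tending to one.

Call an embedding *bad* if some vertex outside its image has at most six neighbors in the image. Given that an injection is an induced embedding, it is bad with probability at most

$$n\,b^{-(h-6)}\sum_{j=0}^6(hp)^j=O(1/\log n).$$

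By Markov's inequality, with probability tending to one there are at most $\frac14\mathbb EZ$ bad embeddings. The number of distinct images of the remaining embeddings is then at least

$$\frac12\binom nh\alpha\ge\frac12\Bigl(\frac{np^3}{hb^{h/2}}\Bigr)^h\ge\bigl(p^4b^{-8}n^{1/2-o(1)}\bigr)^h.$$

The last base exceeds one for large $n$, and $h\ge\log_bn$. By Lemma 3.2, each of these images $\mathcal I$ carries the trap $(\frac{11}{10}J-B_{\mathcal I})\oplus0$. This matrix has the stated eigenvalues, and its nonzero rows are indexed by $\mathcal I$. $\square$

*Remark.* Exponentially many traps can occur with a bounded number of zeros per row. Borrowing the triangles of Moon and Moser [12], replace each vertex of $\Gamma_0$ by a triangle and each edge by $K_{3,3}$. The resulting graph has degree $20$ and $n=30t$ vertices. Any choice of one vertex from each triangle satisfies Lemma 3.2, since every other vertex has seven neighbors in the chosen set. This gives $3^{n/3}$ traps on one surface.

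**PROBLEM C.** Let $q$ be a large prime, $n:=q^2$, and $k:=\lceil q^{3/4}\rceil$. Choose $k$ lines through the origin of $\mathbb F_q^2$. Let $A$ be the adjacency matrix that joins distinct points whose difference lies on a chosen line, and put $B:=J-I-A$. With $\gamma:=q+1-k$, the degree of $\Gamma$ is $d=\gamma(q-1)$.

For each chosen line, consider the functions of mean zero that are constant on its cosets. These spaces are mutually orthogonal, and the orthogonal projection onto their sum is

$$E=\frac{A+kI}{q}-\frac{k}{q^2}J=\frac{k(q-1)I+(q-k)A-kB}{q^2}.$$

Thus $B=(1-k/q)J+(k-1)I-qE$. It acts as $-\gamma$ on the range of $E$, and its eigenvalues on the orthogonal complement are at least one.

On the range of $E$, the matrix $A$ acts as $q-k$. Hence $E\circ E$ acts there as the scalar

$$\kappa=\frac{k^2(q-1)^2+(q-k)^3-k^2\gamma}{q^4}=(1+o(1))q^{-1/2}.$$

Apply (11) with the single projection $E$. Since $E\circ E$ is positive semidefinite,

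$$\theta g(z)+4z^TBz\ge4\gamma(\theta\gamma\kappa-1)\|Ez\|^2+4\|z-Ez\|^2.$$

For $\theta:=2q^{-1/2}$ we have $\theta\gamma\kappa\to2$, so $X=J-\theta B$ is a trap when $q$ is large.

At this trap, $2F(X)=(1-\theta)^2nd=(1-o(1))n^2$, whereas $\|X\|^2\le n^2$. Since $F\le\frac12\|\Lambda\|^2$ on all of $M(\Lambda)$, we reach the following conclusion.

THEOREM 4.4. *For every $\varepsilon\in(0,1)$ there are a graph $\Gamma$, a matrix $\Lambda$, and a trap $X\in M(\Lambda)$ such that*

$$F(X)\ge\tfrac12(1-\varepsilon)\|\Lambda\|^2\ge(1-\varepsilon)\max_{M(\Lambda)}F.$$

Nearly all the squared norm of this local minimizer lies in the positions required to be zero.

## 5. Extensions.

Two further results follow from rotations that keep the projection $Y$ inside $\Phi$. Here $\Phi$ is again any subspace.

LEMMA 5.1. *Let $X$ be stationary. Let $Q(t)$ be a smooth curve in $O(n)$ with $Q(0)=I$, $Q'(0)=K$, and $Q(t)^TYQ(t)\in\Phi$. Then $H(K)=-\|P([N,K])\|^2$.*

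*Proof.* Along the curve,

$$2F(Q^TXQ)=\|N\|^2-\|P(Q^TNQ)\|^2,$$

and $P(Q^TNQ)=tP([N,K])+O(t^2)$. At a stationary point the second derivative of $F$ along a curve depends only on its velocity. $\square$

Call $\Gamma$ a *staircase* if, whenever $ij$ is an edge with $i<j$, so is $i'j'$ for all $i'\le i$ and $j'\ge j$. The zeros that define band matrices of any given width form a staircase. We use the QR solution of the Toda flow [14] and the known fact that it preserves staircase shapes [6].

THEOREM 5.2. *Every staircase is benign.*

*Proof.* Let $X$ be stationary with $N\ne0$. Factor $e^{tN}=Q(t)U(t)$, with $Q$ orthogonal and $U$ upper triangular with positive diagonal. Since $[Y,N]=0$, we have $Q^TYQ=UYU^{-1}$. Multiplication on either side by an upper triangular matrix preserves the prescribed zeros below the diagonal. As $Q^TYQ$ is symmetric, it lies in $\Phi$.

The matrices $K=Q'(0)$ and $N$ agree below the diagonal. If row $i$ is the first nonzero row of $N$, then $[N,K]_{ii}=2\sum_{j>i}N_{ij}^2>0$. Lemma 5.1 gives $H(K)<0$. $\square$

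Finally, let $\Phi$ be the space of symmetric Toeplitz matrices. Landau [9] proved that it meets every $M(\Lambda)$. Chu and Driessel [5, § 4] found numerically that (1) can converge to a stable point that is not Toeplitz, and they reported that these limits were persymmetric. For a symmetric matrix, this means commuting with the matrix $\Xi$ that reverses the coordinates.

THEOREM 5.3. *Let $\Phi$ be the symmetric Toeplitz matrices and let $\Lambda$ be arbitrary. Every stationary point that is not persymmetric is a strict saddle. Hence every local minimizer is persymmetric, and so is the limit of almost every trajectory of* (1).

*Proof.* Let $X$ be stationary with $H\ge0$, and let $\mathcal V$ be an eigenspace of $Y$. It is invariant under both $\Xi$ and $N$. Split it into the eigenspaces $\mathcal V_1,\dots,\mathcal V_r$ of $N|_{\mathcal V}$, with distinct eigenvalues $\nu_1,\dots,\nu_r$. Since $X$ is scalar on each $\mathcal V_j$, it suffices to show that each is $\Xi$-invariant. We may assume $r\ge2$.

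Take nonzero $u\in\mathcal V_1$ and $v\in\mathcal V_j$ with $j\ge2$. The matrix $K:=uv^T-vu^T$ commutes with $Y$, and

$$[N,K]=(\nu_1-\nu_j)(uv^T+vu^T).$$

Lemma 5.1, with $Q(t)=e^{tK}$, forces $P(uv^T+vu^T)=0$. In other words, every diagonal of $uv^T+vu^T$ sums to zero.

Identify a vector $u$ with the polynomial $\sum_iu_i\zeta^{i-1}$. The diagonal sums are the coefficients of $u\,(\Xi v)+v\,(\Xi u)$, so $(\Xi u)/u=-(\Xi v)/v$. Since $u$ and $v$ vary independently, there is a single rational function $\rho$ such that $\Xi$ acts as multiplication by $\rho$ on $\mathcal V_1$ and by $-\rho$ on every other $\mathcal V_j$.

It follows that $\rho\mathcal V=\Xi\mathcal V=\mathcal V$. Multiplication by $\rho$ thus has an eigenvector in the complexification of $\mathcal V$, which forces $\rho$ to be constant. Each $\mathcal V_j$ is therefore $\Xi$-invariant. The assertion about trajectories follows from Lemma 2.1. $\square$

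*Remark.* An exceptional set of initial values is needed. Every diagonal matrix is stationary for the Toeplitz problem, as noted in [5], and need not be persymmetric.
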